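# Asynchronous ADMM Can Maximize the Cost in Distributed Non-Convex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Region-based asynchronous ADMM has been proposed for non-convex problems such as AC Optimal Power Flow (OPF), with the aim of reaching a KKT point. This paper shows that on such problems the aim cannot be strengthened to a local minimum, however large the penalty. We give a three-bus AC OPF problem, with two buses at fixed voltage, and explicit schedules with bounded delay. For every sufficiently large penalty, the method converges linearly to the global *maximum* of the generation cost from all feasible warm starts except at most one. The subproblems are solved globally and the multipliers stay bounded. Synchronous ADMM converges to the global minimum in the same sense. Such schedules exist for every fixed ratio of proximal weight to penalty, and delay bound 2 suffices when that ratio is large. We also study smooth consensus problems on four regions with one sufficiently weak link. There, for every fixed ratio, synchronous ADMM follows the gradient flow as the penalty grows. Schedules with delay bound 2 and arbitrarily rare late solves can multiply this flow by a factor in any prescribed open interval, negative or positive.

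## 1. Introduction

When a power grid is optimized region by region, the regional subproblems take different times to solve. An asynchronous method lets fast regions proceed without waiting for slow ones. Guo, Hug and Tonguz [1] proposed such a method, based on the Alternating Direction Method of Multipliers (ADMM), for problems whose constraints define compact smooth manifolds. It has a penalty $\rho$ and a proximal weight $\alpha$, and delays are bounded by $\omega$ iterations. Under regularity assumptions, their theorem states that limit points are KKT points if $\rho$ exceeds a constant and

$$
\alpha>\tfrac12(2\rho M_2^4+1)(\omega-1)^2-\rho ,\tag{1}
$$

where $M_2$ depends on the problem. Their AC OPF experiments use $\alpha=0$ and large penalties, and give costs close to those of a centralized solver.

On a compact manifold without boundary, the most expensive feasible point is also a KKT point. It is therefore natural to ask whether the method finds local minima from typical initial points. One might expect so, because for a large penalty synchronous ADMM behaves like gradient descent with a small step.

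In this paper, we show that the timing of the workers alone can reverse the direction of descent. We fix the ratio $\alpha/\rho$, take $\rho$ large, and use feasible warm starts with zero multipliers. Our schedules are deterministic and depend on neither the costs nor the iterates.

* **Convergence to maxima (Theorem 1).** On a three-region problem whose feasible set is a circle and whose critical points are nondegenerate, the method converges linearly to a local maximum from all but finitely many warm starts. This happens for every ratio $\alpha/\rho$, and also for parameters that satisfy (1). For $\alpha=0$, it suffices that the two end regions report in alternating runs of 7 to 10 iterations.
* **The smallest possible delay (Theorem 2).** On four regions with a sufficiently weak link, schedules with $\omega=2$ make the method follow $\dot y=-\mu\nabla f(y)$, with $\mu$ in any prescribed open interval. The synchronous method, $\omega=1$, has $\mu=1$.

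Our limits are KKT points, so the conclusion of the theorem in [1] is not contradicted. Our examples also violate regularity assumptions of that theorem which already fail in its OPF application; see Section 5.

Section 2 reviews earlier work. Sections 3 and 4 describe the synchronous and asynchronous methods. Section 5 states the results and Section 6 proves them. Section 7 gives the AC OPF instance, and Section 8 concludes.

## 2. Related Works

The method studied here is that of [1, 2]. Other asynchronous ADMM schemes for non-convex costs [3, 4] also come with first-order guarantees. Second-order guarantees are known for synchronous variants. Hong, Lee and Razaviyayn [5] show that a gradient version of ADMM avoids strict saddles from almost every initial point, and [6] treats a Bregman version. For asynchronous gradient methods with bounded delays, noise or added perturbations give escape from strict saddles [7, 8]. These results suggest that asynchronous ADMM should avoid maxima too.

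The negative results that we know for asynchronous ADMM concern instability [3, 9]. Periodic modulation is also known to destabilize second-order consensus [10] and primal-dual learning [11] by parametric resonance. In our examples the iteration is stable and converges linearly, but to the wrong point.

The closest results in spirit concern other algorithms. Adam can converge to the worst feasible point under periodic data [12]. Stochastic gradient descent with a large step can converge to a local maximum at which its noise vanishes [13]. Our examples have fixed costs, no noise, and an arbitrarily small effective step. We know of no earlier example in which the schedule alone makes ADMM ascend the cost for all large penalties.

Three ingredients are borrowed. Douglas–Rachford iterations on subspaces spiral, at a rate set by the angles between the subspaces [14]. A body with an internal oscillator can have negative effective mass near resonance [15], which is the analogy behind Lemma 3. The passage from a linear model to the nonlinear iteration is a two-time-scale argument of a standard kind [16], which we give in full.

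## 3. Synchronous Distributed ADMM

We consider $K$ regions on a path, where edge $e$ joins regions $e$ and $e+1$ and has weight $\beta_e>0$. Region $k$ has a compact set $\mathcal X_k\subset\mathbb R^n$ and a $C^\infty$ cost $f_k:\mathbb R^n\to\mathbb R$. Write $f=\sum_k f_k$. The problem is

$$
\underset{x,z}{\text{minimize}}\ \sum_k f_k(x_k)\quad\text{subject to}\quad x_k\in\mathcal X_k,\quad A_kx_k=z_{[k]}\quad\forall k,
$$

where $A_kx=(\beta_ex)_{e\ni k}$ and $z_{[k]}=(z_e)_{e\ni k}$. This is an instance of the formulation in [1]. A *solve* by region $k$ is

$$
\begin{aligned}
x_k&\leftarrow\operatorname*{argmin}_{x\in\mathcal X_k}\ f_k(x)+\lambda_k^\top A_kx+\tfrac\rho2\|A_kx-z_{[k]}\|^2,\\
\lambda_k&\leftarrow\lambda_k+\rho\,(A_kx_k-z_{[k]}).
\end{aligned}\tag{2}
$$

An *update* of the edge $e$ between regions $k$ and $l$ is

$$
z_e\leftarrow\frac{\lambda_{k,e}+\lambda_{l,e}+\rho\beta_e(x_k+x_l)+\alpha z_e}{2\rho+\alpha}.\tag{3}
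$$

In each round of the synchronous method, all regions solve and then all edges are updated. The *warm start* at a feasible point $y^0$ is $\lambda=0$, $z_e=\beta_ey^0$. Throughout,

$$
a=\frac\alpha\rho,\qquad \theta=\frac2{2+a}\in(0,1],\qquad \varepsilon=\frac1\rho,\qquad u=\varepsilon\lambda .
$$

## 4. Asynchronous Distributed ADMM

In Algorithm 1 of [1], a region that finishes a solve *reports* the result to its neighbors. It waits until at least one neighbor has reported, applies (3) on the edges to the neighbors that have reported, and starts its next solve.

We need only a small class of executions. Time is divided into rounds $\nu$, one per global iteration, and reports arrive at the end of the round in which they are sent. Inner regions report in every round. An end region may take several rounds for a solve. A *schedule* lists the end regions that report in each round; when $K=3$, at least one must do so. Every reporting region then has a fresh message and can restart at once.

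The schedule has *delay bound* $\omega$ if every region reports in every window of $\omega$ rounds. Thus $\omega=1$ is the synchronous method.

In these executions, an edge is updated exactly when both of its regions report, and their two copies of $z_e$ remain equal. We call this the *hold rule*. It is stated explicitly in [1, Section 4] and [2, Section IV]. A slow end region's data do not change during its solve, so the solve may be regarded as taking place in the round in which it is reported.

The global description in [1, Algorithm 2] can also be read as updating an edge whenever either region reports, using the last report of the other. We call this the *refresh rule*. Theorem 1 concerns the hold rule, and Theorem 2 covers both.

## 5. Convergence Analysis

We use two families of problems.

**Problem A.** Here $K=3$, $n=2$ and $\beta_1=\beta_2=1$. The set $\mathcal X_2$ is the unit circle $\mathcal M$, and $\mathcal X_1,\mathcal X_3$ contain $\mathcal M$ in their interiors. All critical points of $f$ on $\mathcal M$ are nondegenerate.

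**Problem B.** Here $K=4$, $n$ is arbitrary, and the weights are $(1,\delta,1)$. All the sets $\mathcal X_k$ equal one closed ball, whose interior we call $\mathcal M$.

For Problem A, a *run* is a sequence of consecutive rounds in which one end region reports and the other does not. Runs *alternate* if the two end regions exchange roles after each run.

**Theorem 1.** *Consider Problem A under the hold rule, with $\alpha=a\rho$, in any of the following cases.*

*(a) $a=0$, and the schedule consists of alternating runs with arbitrary lengths in $\{7,8,9,10\}$. Thus $\omega\le11$, and $\omega=8$ if all lengths are 7.*

*(b) $a\ge0$ is arbitrary, and the schedule consists of alternating runs of length $\lceil2\pi/\arcsin((2+a)^{-1/2})\rceil$.*

*(c) $a$ exceeds an absolute constant, and the schedule is a suitable periodic one with $\omega=2$ that depends only on $a$.*

*For every $r>0$ there is $\rho_0$ such that the following holds for all $\rho\ge\rho_0$. From every warm start, each subproblem has a unique global minimizer and $\lambda$ is bounded independently of $\rho$. Apart from at most one warm start within distance $r$ of each local minimizer, every warm start gives R-linear convergence of $(x,z,\lambda)$ to a KKT point at a strict local* **maximizer** *of $f$ on $\mathcal M$. In case (a), $\rho_0$ does not depend on the sequence of lengths.*

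*For the synchronous schedule and any $a\ge0$, the same statement holds with minimizers and maximizers exchanged.*

**Theorem 2.** *Fix $a\ge0$, an integer $L\ge3$, a nonempty open interval $I\subset\mathbb R\setminus\{0\}$, and either update rule. For every sufficiently small $\delta>0$, there are a number $\mu\in I$ and a periodic schedule for Problem B with $\omega=2$, in which any $L$ consecutive rounds contain at most one missed report. They have the following properties for all costs. Let $\bar y$ solve $\dot{\bar y}=-\mu\nabla f(\bar y)$, take the warm start at $\bar y(0)$, and let $\alpha=a\rho$.*

*(i) If $\bar y(t)\in\mathcal M$ for $0\le t\le t_1$, then as $\rho\to\infty$,*

$$
x_k^\nu=\bar y(t_\nu)+O(1/\rho),\qquad t_\nu=\frac{\nu}{(2\rho+\alpha)(2+\delta^2)},
$$

*uniformly for $t_\nu\le t_1$.*

*(ii) Suppose that $\bar y$ stays in $\mathcal M$ and converges to $y^\star\in\mathcal M$, where $\mu\nabla^2f(y^\star)$ is positive definite. Then for all large $\rho$, the iterates converge R-linearly to the KKT point at $y^\star$.*

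*For the synchronous schedule and every $\delta>0$, both properties hold with $\mu=1$.*

For $\mu<0$, Theorem 2 describes gradient ascent, and its last sentence shows that $\omega=2$ is the least delay bound for which this occurs. For large positive $\mu$, the asynchronous method covers the descent trajectory in $1/\mu$ times as many rounds as the synchronous method with the same parameters.

**Relation to the conditions of [1].** For $\omega=2$, inequality (1) holds whenever $a\ge M_2^4$ and $\rho>1/2$. Hence, whatever the constants in [1] are, Theorem 1(c) includes parameters that satisfy both conditions on $\rho$ and $\alpha$. Projecting the multipliers onto a large fixed box, as [1] suggests, does not change the iterates.

The descent argument in [1] bounds multiplier increments by primal increments. It assumes that $A_k$ has full row rank, and that $f_k$ plus the indicator of $\mathcal X_k$ has a Lipschitz subgradient. In the OPF formulation of [1], the first assumption fails whenever a bus has two tie lines, and the second fails wherever the regional constraints have a nontrivial normal cone. Our examples violate these assumptions. We make no claim about problems that satisfy both.

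## 6. Proof of Theorems 1 and 2

The plan is to compute the drift along the feasible set in a linear model, and then to show that the iteration follows this drift. Lemmas 1 and 2 are proved in the Appendix.

### 6.1. The linear model

Divide the objective in (2) by $\rho$. For $\varepsilon=0$ and $y\in\mathcal M$, the state $z_e=\beta_ey$, $u=0$ is then fixed. Let $\Pi_k$ be the orthogonal projector onto $A_kT_y\mathcal X_k$, where $T_y$ denotes the tangent space. Let $\Pi_k^\perp=I-\Pi_k$, extended by zero to the edges that do not meet $k$. Put

$$
H=\tfrac12\sum_k\Pi_k^\perp,\qquad p_e=\tfrac12(u_{k,e}+u_{l,e}).
$$

The kernel of $H$ consists of the feasible directions $(\beta_et)_e$ with $t\in T_y\mathcal M$. Below, $\nabla f$ is the gradient along $\mathcal M$.

**Lemma 1.** *Linearize the iteration in $(z,u,\varepsilon)$ at this state, and let $z$ denote the deviation from it. Once every region has reported, $p$ determines $u$, and a round under the hold rule is*

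$$
p^+=p-Hz,\qquad z^+=z+\theta D(p-2Hz),\tag{4}
$$

*where $D$ is the projector onto the updated edges. The component of $p$ in $\ker H$ is $(\beta_eh)_e$, where*

$$
h=-\frac{\varepsilon\nabla f(y)}{2\sum_e\beta_e^2}.
$$

*Under the refresh rule, suppose that an end region follows a one-round solve by a two-round solve. In each of those two rounds, (4) holds with $D=I$, except that the increment of that region's edge is*

$$
\Delta z_e^\nu=\theta(p-2Hz)_e^\nu-\tfrac\theta2\,\Delta z_e^{\nu-1}.\tag{5}
$$

**Definition 1.** Cut a schedule into blocks of consecutive rounds, taken from a finite list. Every region must report in each block. Under the refresh rule, all regions must report in the first and last rounds of each block. The *transversal part* of $(z,p)$ is the component orthogonal to $\ker H$.

* The schedule is *stable* if, for $h=0$, the transversal part decays exponentially, uniformly in the starting block.
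* It has *gains* $g_j$ if the linear model has a solution, linear in $h$ and with bounded transversal part, in which the component of $z$ in $\ker H$ advances by $(\beta_eg_jh)_e$ during block $j$.

**Lemma 2.** *Suppose that a schedule is stable, and that its gains have a common sign and are bounded away from zero and infinity.*

*(i) For Problem A, the conclusion of Theorem 1 holds if the gains are negative. It holds with minimizers and maximizers exchanged if they are positive. The threshold $\rho_0$ depends on the schedule only through the list of blocks and the bounds assumed here.*

*(ii) For Problem B, if the schedule has period $P$ and gain $g$ per period, then both properties in Theorem 2 hold with $\mu=g/(\theta P)$.*

We will use the matrices

$$
W(t,\kappa)=\begin{pmatrix}1-2t\kappa&t\\-\kappa&1\end{pmatrix},\qquad W_t=W(t,\tfrac12).
$$

The determinant is $1-t\kappa$. For $0<t\kappa\le1$, the eigenvalues are $\cos\phi\,e^{\pm\mathrm i\phi}$, where $\sin^2\phi=t\kappa$.

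A synchronous round acts as $W(\theta,\kappa)$ on each eigenspace of $H$ with eigenvalue $\kappa$. In both problems the nonzero eigenvalues lie in $(0,1)$, as computed below. So the synchronous schedule is stable and has gain $\theta$ per round. Lemma 2 then gives the synchronous statements in both theorems.

The schedules with $\omega=2$ rely on one more computation.

**Lemma 3.** *Let $m,\kappa_0>0$, $\sigma\in\mathbb R$ and $\Omega=\sqrt{m\kappa_0}$, and suppose that $\Omega T\notin\pi\mathbb Z$. Consider*

$$
\dot X=mq+\sigma h,\qquad \dot q=-\kappa_0X,\qquad \dot Y=mh+\sigma q .\tag{6}
$$

*For $h=0$, the time-$T$ map $E_T$ of $(X,q)$ has the non-real eigenvalues $e^{\pm\mathrm i\Omega T}$. For every $h$, exactly one solution $(X,q)$ satisfies $(X,q)(T)=-(X,q)(0)$. Along it, $Y(T)-Y(0)=\Gamma(T)h$, where*

$$
\Gamma(T)=\Big(m-\frac{\sigma^2}m\Big)T+\frac{2\sigma^2}{m\Omega}\tan\frac{\Omega T}2 .\tag{7}
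$$

*Proof.* For $h=0$ the system is a harmonic oscillator of frequency $\Omega$. Uniqueness follows because $I+E_T$ is invertible. The solution is

$$
X=\frac{\sigma h\sin\Omega(t-T/2)}{\Omega\cos(\Omega T/2)},\qquad
q=\frac{\sigma h}m\Big(\frac{\cos\Omega(t-T/2)}{\cos(\Omega T/2)}-1\Big),
$$

and integrating $\dot Y$ gives (7). ∎

### 6.2. Proof of Theorem 1

In Problem A, only region 2 contributes to $H$. The eigenvalue of $H$ is $1/2$ on the whole orthogonal complement of its kernel. The model splits into radial and tangential components.

In the radial components the two edges decouple. On each edge, $(z_e,p_e)$ is multiplied by $W_\theta$ when the edge is updated and by $W_0$ when it is not. There is no forcing, so we take the zero solution and need only check stability.

Write the tangential components as $z=(y+d,\,y-d)$ and $p=(h+q,\,h-q)$, where $y$ now denotes the displacement along the circle. If $D=\operatorname{diag}(m+\sigma,m-\sigma)$, then (4) reads

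$$
\begin{aligned}
d^+&=d+\theta\big(m(q-d)+\sigma h\big),\\
q^+&=q-d/2,\\
y^+&=y+\theta\big(mh+\sigma(q-d)\big).
\end{aligned}\tag{8}
$$

**Alternating runs.** Let run $j$ have length $N_j$, and take pairs of runs as blocks. During run $j$ we have $m=1/2$ and $\sigma=\varsigma_j/2$, where $\varsigma_j=\pm1$ alternates. By (8), each round multiplies the vector $(\varsigma_jd,\ \varsigma_jq+h)$ by $W=W_{\theta/2}$, and $y^+-y=\varsigma_j(d^+-d)$. In particular, the tangential components are stable.

Let $s_j$ be this vector at the start of run $j$. Then

$$
s_{j+1}=(0,2h)^\top-W^{N_j}s_j ,
$$

and run $j$ advances $y$ by minus the sum of the first entries of $s_j$ and $s_{j+1}$.

Let $\tau=\cos\phi\,e^{\mathrm i\phi}$ be the eigenvalue of $W$ with $\phi=\arcsin\sqrt{\theta/4}$. Define a real-linear map $\iota:\mathbb C\to\mathbb R^2$ by $\iota(1)=(0,1)^\top$ and $\iota(\tau)=W\iota(1)$. By the Cayley–Hamilton theorem, $W\iota(\zeta)=\iota(\tau\zeta)$. The first entry of $\iota(\zeta)$ is $\frac\theta2\operatorname{Im}\zeta/\operatorname{Im}\tau$. Writing $s_j=2h\,\iota(\zeta_j)$, we obtain

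$$
\zeta_{j+1}=1-\tau^{N_j}\zeta_j,\qquad
\text{gain of run }j=-\frac{\theta}{\operatorname{Im}\tau}\big(\operatorname{Im}\zeta_j+\operatorname{Im}\zeta_{j+1}\big).\tag{9}
$$

Informally, the active edge oscillates about the frozen one. It swings downhill first and uphill second, and our schedules switch during the second swing.

**Case (a).** Here $\theta=1$, $\tau=\frac{\sqrt3}2e^{\mathrm i\pi/6}$ and $|\tau|^7<3/8$. Start from $\zeta_0=1$.

Suppose that $|\zeta_j-1|\le3/5$ and $\operatorname{Im}\zeta_j\ge0$. Then $2/5\le|\zeta_j|\le8/5$ and $0\le\arg\zeta_j<\pi/4$. For $7\le N_j\le10$, the argument of $-\tau^{N_j}$ lies in $[\pi/6,2\pi/3]$. Hence $\zeta_{j+1}-1$ has modulus at most $3/5$ and argument in $[\pi/6,11\pi/12]$. By induction, both assumptions hold for all $j$, and

$$
\operatorname{Im}\zeta_{j+1}\ge\tfrac25|\tau|^{10}\sin(\pi/12).
$$

By (9), the gains are negative, bounded, and bounded away from zero.

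For radial stability, note that $W_1^8=I/16$. A frozen run of length $2k\le10$ followed by an active run of length $N$ acts as $W_1^NW_0^{2k}$. For $N=7,8,9,10$, this is $1/16$ times, respectively,

$$
\begin{pmatrix}2+2k&-2\\1&0\end{pmatrix},\quad
\begin{pmatrix}1&0\\-k&1\end{pmatrix},\quad
\begin{pmatrix}-k&1\\-\frac12-k&1\end{pmatrix},\quad
\begin{pmatrix}-\frac12-k&1\\-\frac{1+k}2&\frac12\end{pmatrix}.
$$

All absolute row sums are at most 14. So each such pair of runs contracts the maximum norm by the factor $7/8$, and Lemma 2 applies.

**Case (b).** Put $\psi=\arcsin\sqrt{\theta/2}\le\pi/4$, so that the run length is $N=\lceil2\pi/\psi\rceil$. Since $\sin\phi=\sin\psi/\sqrt2$, we have $\psi/2<\phi\le\psi/\sqrt2$. Thus

$$
\pi<N\phi\le(2\pi+\pi/4)/\sqrt2<2\pi .
$$

So $\operatorname{Im}\tau^N<0$. The constant solution $\zeta=(1+\tau^N)^{-1}$ of (9) has positive imaginary part, and the gain is negative.

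For the radial components, let $\xi=N\psi-2\pi\in[0,\psi)$ and $\ell=-N\ln\cos\psi>0$. The matrix $W_\theta^NW_0^N$ has determinant $e^{-2\ell}$ and trace

$$
\operatorname{tr}W_\theta^N-\tfrac N2(W_\theta^N)_{12}=e^{-\ell}\,(2\cos\xi-N\tan\psi\sin\xi).
$$

Since $\ell\ge\frac N2\sin^2\psi$ and $\cos\psi\ge1/\sqrt2$,

$$
0\le N\tan\psi\sin\xi\le2\sqrt2\,\ell\le2+\ell^2\le2\cosh\ell .
$$

Also $0<2\cos\xi<2\cosh\ell$. Therefore $|\operatorname{tr}|<1+\det$ and $\det<1$, so both eigenvalues lie in the open unit disk. The product in the opposite order, which governs the other edge, has the same spectrum. Lemma 2 applies.

**Case (c).** Let $s=\sqrt\theta$ and $N=\lfloor T/(2s)\rfloor$, with $T$ chosen below. The first half period consists of $N$ pairs of rounds. In each pair, region 3 misses the first round and reports in the second, while region 1 reports in both. The second half period exchanges regions 1 and 3. This schedule has $\omega=2$.

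Substitute $d=sX$ and $y=sY$ in (8). Up to $O(s^2)$, a pair of rounds in the first half is an Euler step of length $2s$ for (6), with

$$
m=\tfrac34,\qquad\sigma=\tfrac14,\qquad\kappa_0=\tfrac12,\qquad\Omega=\sqrt{3/8}.
$$

As $s\to0$, the map of the first half period therefore converges to the time-$T$ map of (6).

The second half is the conjugate of the first by the reflection $(X,q)\mapsto-(X,q)$. So the period map of $(X,q)$ is the square of the reflected first-half map. The linear part of the latter converges to $-E_T$, and its determinant is $((1-\theta/2)(1-\theta/4))^N<1$.

If $\Omega T\notin\pi\mathbb Z$, its eigenvalues are non-real for small $s$, and so have modulus less than one. Its fixed point converges to the initial value of the solution in Lemma 3. Thus the gain per period is $2s(\Gamma(T)+o(1))$.

The radial period map of an edge is the product of $W_\theta^{2N}$ and $(W_\theta W_0)^N$, in one order or the other. Its determinant is less than one. After scaling $z_e=sX$, the factors converge to the time-$T$ maps of $\dot X=\bar Dp$, $\dot p=-X/2$, with $\bar D=1$ and $\bar D=1/2$. Their frequencies are $1/\sqrt2$ and $1/2$. The limiting product has determinant one, and half its trace is

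$$
\cos\Big(\frac T{\sqrt2}+\frac T2\Big)-\Big(\frac3{2\sqrt2}-1\Big)\sin\frac T{\sqrt2}\,\sin\frac T2 .\tag{10}
$$

At $\Omega T=5\pi$, the argument of the cosine is $5\pi(2+\sqrt2)/\sqrt3\in(9.85\pi,9.86\pi)$. So (10) has modulus less than $0.91+0.07<1$.

Fix $T$ with $\Omega T$ slightly above $5\pi$. Then (10) still has modulus less than one, and $\Gamma(T)<0$ by (7). For small $s$, the radial eigenvalues are non-real and hence lie in the open unit disk. So the schedule is stable with negative gain for all large $a$, and Lemma 2 applies. ∎

### 6.3. Proof of Theorem 2

The linear model treats the $n$ coordinates alike, so we consider one of them. Here

$$
H=\frac{n_2n_2^\top+n_3n_3^\top}{2(1+\delta^2)},\qquad n_2=(\delta,-1,0)^\top,\quad n_3=(0,-1,\delta)^\top .
$$

Its orthogonal eigenvectors are

$$
v_0=(1,\delta,1),\qquad v_1=(1,0,-1),\qquad v_2=(-\delta/2,1,-\delta/2),
$$

with eigenvalues $0$, $\kappa=\delta^2/(2+2\delta^2)$ and $1-\kappa$. Write

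$$
z=\frac Y\delta v_0+\frac X\delta v_1+bv_2,\qquad p=hv_0+qv_1+b'v_2 .
$$

In estimates for single rounds and cycles, $O(\delta^k)$ denotes a linear function of $(X,q,h,b,b')$ with coefficients of that order.

**One late solve.** A *cycle* consists of $L-2$ synchronous rounds, followed by two rounds during which region 4 performs a single solve. Throughout a cycle,

$$
(p-2Hz)_3=h-q+O(\delta).
$$

Compare the increments of $z_3$ with $\theta(p-2Hz)_3$. Under the hold rule, one increment is lost. Under the refresh rule, (5) shows that the last two increments fall short by the fractions $\theta/2$ and $(\theta/2)(1-\theta/2)$, up to $O(\delta)$. The total shortfall is therefore $\theta\chi(h-q)+O(\delta)$, where

$$
\chi=1\ \text{ (hold rule)},\qquad \chi=\theta-\theta^2/4>0\ \text{ (refresh rule)}.
$$

Since

$$
(0,0,1)=\frac{v_0}{2+\delta^2}-\frac{v_1}2-\frac{\delta v_2}{2+\delta^2},
$$

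one cycle acts as

$$
\begin{aligned}
X^+&=X+\delta(mq+\sigma h)+O(\delta^2),&q^+&=q-\delta\kappa_0X+O(\delta^2),\\
Y^+&=Y+\delta(mh+\sigma q)+O(\delta^2),&\tbinom{b}{b'}^+&=W(\theta,1)^L\tbinom{b}{b'}+O(\delta),
\end{aligned}\tag{11}
$$

with $m=\theta(L-\chi/2)$, $\sigma=\theta\chi/2$ and $\kappa_0=L/2$.

The matrix $W(\theta,1)$ has spectral radius $\sqrt{1-\theta}<1$. So in a suitable norm, a cycle enlarges $(X,q,h,b,b')$ by at most the factor $1+O(\delta)$.

Now perform $\lfloor T/\delta\rfloor$ cycles, with $T\le3\pi/\Omega$. Their product is uniformly bounded. By (11), it acts on $(X,q,Y)$ as the time-$T$ map of (6), up to $O(\delta)$. In particular, its block $E$ from $(X,q)$ to $(X,q)$ satisfies

$$
E=E_T+O(\delta),\qquad|\det E|\le1+C\delta ,
$$

where $C$ depends only on $\theta$, $L$ and the update rule.

**A synchronous phase.** Choose an integer $J$ such that $T'=2\pi J\sqrt{2/\theta}$ satisfies $\theta T'/2\ge C+2$. Follow the cycles by $N'=\lfloor T'/\delta\rfloor$ synchronous rounds.

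These rounds multiply $(b,b')$ by a matrix of size $O(e^{-c/\delta})$, for some $c>0$. They add $(\theta T'+o(1))h$ to $Y$. They multiply $(X,q)$ by $S^{N'}$, where

$$
S=\begin{pmatrix}1-2\theta\kappa&\delta\theta\\-\kappa/\delta&1\end{pmatrix}
=I+\delta\begin{pmatrix}0&\theta\\-1/2&0\end{pmatrix}+O(\delta^2).
$$

The time $T'$ equals $J$ full periods of the limiting oscillator, so $S^{N'}\to I$. Moreover,

$$
\det S^{N'}=(1-\theta\kappa)^{N'}=1-\theta T'\delta/2+O(\delta^2).
$$

Hence $|\det(S^{N'}E)|\le1-\delta$ for small $\delta$.

**The schedule.** The cycles and the synchronous phase form the first half period. The second half is its mirror image, with region 1 late in place of region 4. The schedule has $\omega=2$, and missed reports are at least $L$ rounds apart.

The mirror symmetry negates $(X,q)$ and fixes the other variables. So the transversal period map is the square of the reflected first-half map, whose linear part in $(X,q;\,b,b')$ is

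$$
\begin{pmatrix}-S^{N'}E&O(\delta)\\O(e^{-c/\delta})&O(e^{-c/\delta})\end{pmatrix}
\longrightarrow\begin{pmatrix}-E_T&0\\0&0\end{pmatrix}.
$$

Suppose that $\Omega T\notin\pi\mathbb Z$. Two eigenvalues tend to zero. The other two tend to simple non-real eigenvalues, which are locally Lipschitz functions of the matrix. Comparing with the matrix whose lower blocks are zero, we see that their modulus is at most $\sqrt{1-\delta}+O(e^{-c/\delta})<1$. So the schedule is stable for small $\delta$.

The fixed point of the reflected map converges to that of Lemma 3, with $b=b'=0$. A half period therefore has gain $(\Gamma(T)+\theta T'+o(1))/\delta$, and its length is $(LT+T'+o(1))/\delta$. Consequently,

$$
\mu\longrightarrow\frac{\Gamma(T)+\theta T'}{\theta(LT+T')}\qquad(\delta\to0).
$$

By (7), this limit is continuous for $\pi<\Omega T<3\pi$, and it tends to $-\infty$ and $+\infty$ at the two ends. We can thus choose $T$ in this range, with $\Omega T\ne2\pi$, such that the limit lies in $I$. Then $\mu\in I$ for all small $\delta$, and Lemma 2 completes the proof. ∎

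## 7. Application: AC OPF Problem

### 7.1. Problem Formulation

Three buses in a row are joined by two lossless lines of unit reactance, and each bus is a region. Buses 1 and 3 are connections to a stiff grid, with the known voltages $V_1=V_3=1$. Bus 2 has $|V_2|=1$. Every bus has real load 3, no reactive load, and limits $0\le P_i\le6$ and $|Q_i|\le5$. As in [1], there are no line limits. The cost is $P_1+2P_2+P_3$.

With $V=V_2$, the AC power flow equations give

$$
\begin{aligned}
P_1=P_3&=3-\operatorname{Im}V,&Q_1=Q_3&=1-\operatorname{Re}V,\\
P_2&=3+2\operatorname{Im}V,&Q_2&=2-2\operatorname{Re}V.
\end{aligned}
$$

Each region holds a copy of $V$, and region 2 enforces $|V|=1$. The generator limits confine the copies in regions 1 and 3 to a rectangle that contains the unit circle in its interior.

The feasible set is therefore the circle, on which the cost is $12+2\operatorname{Im}V$. There are exactly two KKT points: the global minimum 10 at $V=-\mathrm i$, and the global maximum 14 at $V=\mathrm i$.

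Following [1], each tie line carries the variables $(\beta^-(1-V),\ \beta^+(1+V))$, where $\beta^\pm>0$. From a warm start, $z_e$ stays on this complex affine line and the multipliers stay parallel to it. The iteration is then exactly that of Problem A, with $\rho$ and $\alpha$ both multiplied by $(\beta^-)^2+(\beta^+)^2$.

### 7.2. Results

Theorem 1 now gives the following.

**Corollary 1.** *Fix any $\beta^\pm>0$ and any case of Theorem 1. For every sufficiently large $\rho$, asynchronous ADMM under the hold rule converges R-linearly to the dispatch of maximum cost 14. This holds from the flat start $V=1$, and from every feasible warm start except at most one. Synchronous ADMM converges to the dispatch of minimum cost 10 in the same sense.*

The corollary covers the choices $\alpha=0$, $\beta^-=2$ and $\beta^+=0.5$ used in the experiments of [1]. All residues tend to zero, so they give no warning that the limit is a maximum. The ascent is not much slower than the descent: for $\alpha=0$ and runs of length 7, formula (9) gives a gain of $-13824/8203$ per run, about $-0.24$ times the synchronous gain per round.

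## 8. Conclusions and Future Works

For region-based asynchronous ADMM, bounded delays, globally solved subproblems, bounded multipliers and linear convergence do not together imply that the limit is a local minimum. On a three-bus OPF problem, the limit can be the global maximum for every large penalty, at every fixed ratio of proximal weight to penalty. On four regions with a weak link, rare delays of a single round can reverse the gradient flow or speed it up by an arbitrarily large factor.

Our schedules are constructed, and we have not made the penalty threshold explicit. It remains open whether reversal can occur when every region has a constant solve time, or when solve times are independent and identically distributed. It would also be useful to find the weakest waiting rule that guarantees descent.

## Appendix A. Proof of Lemma 1

In scaled form, a solve minimizes $\varepsilon f_k(x)+\frac12\|A_kx-z_{[k]}+u_k\|^2$ over $\mathcal X_k$. At the base state, $y$ is its unique global minimizer. This minimizer is nondegenerate, and $\mathcal X_k$ is a smooth manifold near $y$. By compactness and the implicit function theorem, the global minimizer remains unique for nearby data and depends smoothly on $(z,u,\varepsilon)$. This holds uniformly for $y$ in a compact subset of $\mathcal M$.

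Define $c_k\in\operatorname{ran}\Pi_k$ by $\langle c_k,A_kt\rangle=\langle\nabla f_k(y),t\rangle$ for all $t\in T_y\mathcal X_k$. The gradient of the objective vanishes at the base state, so the curvature of $\mathcal X_k$ does not enter to first order. In deviations, the solve is

$$
A_kx_k=\Pi_k(z_{[k]}-u_k)-\varepsilon c_k,\qquad
u_k^+=\Pi_k^\perp(u_k-z_{[k]})-\varepsilon c_k .
$$

After its first solve, region $k$ therefore satisfies

$$
\Pi_ku_k=-\varepsilon c_k .\tag{12}
$$

In every later solve,

$$
u_k^+=u_k-\Pi_k^\perp z_{[k]},\qquad
A_kx_k+u_k^+=z_{[k]}+u_k-2\Pi_k^\perp z_{[k]} .\tag{13}
$$

End regions have $\Pi_k^\perp=0$, and inner regions solve in every round. Summing the first equation in (13) over the regions gives $p^+=p-Hz$. The update (3) replaces $z_e$ by $(1-\theta)z_e$ plus $\theta$ times the average of the two reported values of $A_kx_k+u_k^+$ on $e$. The second equation in (13) then gives (4).

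Under the refresh rule, in each of the two rounds in question, the last report of the end region was computed from $z_e^{\nu-1}$ in place of $z_e^\nu$. This gives (5).

Finally, (12) implies $\langle p,(\beta_et)_e\rangle=-\frac\varepsilon2\langle\nabla f(y),t\rangle$ for $t\in T_y\mathcal M$, which is the formula for $h$. In both problems, the ranges of the $\Pi_k^\perp$ are linearly independent and their sum is $(\ker H)^\perp$. So $u\mapsto p$ is a bijection from the solutions of (12) onto the vectors $p$ with this component in $\ker H$. ∎

## Appendix B. Proof of Lemma 2

**Coordinates.** Each block defines a map of $(z,u)$. For Problem B, put $y=\sum_e\beta_ez_e/\sum_e\beta_e^2$. For Problem A, let $y$ be the point of the circle nearest to $z_1+z_2$, parametrized by its angle. In both cases, put

$$
w=\varepsilon^{-1}\big((z_e-\beta_ey)_e,\ u\big).
$$

For Problem A, express $w$ in the radial and tangential frame at $y$.

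Restrict $y$ to a compact subset of $\mathcal M$, which is the whole circle for Problem A, and restrict $w$ to a bounded set. Below, $O(\varepsilon^k)$ means $\varepsilon^k$ times a function that is bounded and Lipschitz in the state, uniformly in $j$ and in small $\varepsilon$. By the smoothness shown in Appendix A and Taylor's formula, block $j$ is

$$
y^+=y+\varepsilon\big(C_jw+b_j(y)\big)+O(\varepsilon^2),\qquad
w^+=B_jw+b_j'(y)+O(\varepsilon).
$$

The matrices $B_j$ and $C_j$ do not depend on $y$. Indeed, near the base states, the iteration with $\varepsilon=0$ commutes with rotations in Problem A and with translations in Problem B.

Each $B_j$ maps into the subspace where $\Pi_ku_k=0$ for all $k$, and there it is given by Lemma 1 with $h=0$. So stability implies that products of consecutive $B_j$ decay exponentially. After merging a fixed number of consecutive blocks, and adding their gains, we may assume that $\|B_j\|\le1/2$.

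Put $\gamma_j=g_j/(2\sum_e\beta_e^2)$. Definition 1 and the bijection in Appendix A give functions $\bar w_j(y)$, smooth uniformly in $j$, such that

$$
\bar w_{j+1}=B_j\bar w_j+b_j',\qquad C_j\bar w_j+b_j=-\gamma_j\nabla f .
$$

Let $\Lambda_j=\sum_{i\ge j}C_iB_{i-1}\cdots B_j$. These matrices are bounded and satisfy $\Lambda_j=C_j+\Lambda_{j+1}B_j$. At the start of block $j$, use the coordinates

$$
\hat w=w-\bar w_j(y),\qquad\eta=y+\varepsilon\Lambda_j\hat w .
$$

The iteration becomes

$$
\eta^+=\eta-\varepsilon\gamma_j\nabla f(\eta)+O(\varepsilon^2),\qquad
\hat w^+=B_j\hat w+O(\varepsilon).\tag{14}
$$

Choose $R$ so large that $\|\hat w\|\le R$ at all warm starts. For small $\varepsilon$, (14) preserves this bound. Hence $\lambda$ is bounded independently of $\rho$, every subproblem has a unique global minimizer, and $x_k=\eta+O(\varepsilon)$ throughout each block.

The first equation in (14) is an Euler scheme with local error $O(\varepsilon^2)$. Its global error on a bounded time interval is $O(\varepsilon)$. Since $\varepsilon\theta/2=1/(2\rho+\alpha)$, this gives property (i) of Theorem 2 with $\mu=g/(\theta P)$.

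**Attracting critical points.** Let $y^\star$ be a critical point of $f$ on $\mathcal M$. Then $h=0$ at $y^\star$. The value of $u/\varepsilon$ that corresponds to $p=0$ in Appendix A is a KKT multiplier. For small $\varepsilon$, this KKT point is a fixed state of the exact iteration, by the local uniqueness of the stationary point in (2). Enlarge $R$ so that its orbit in (14) also satisfies $\|\hat w\|\le R$.

Suppose that $\gamma_j\nabla^2f\succeq cI$ on a small ball about $y^\star$, with $c>0$. By (14),

$$
\|\eta^+-y^\star\|\le(1-c\varepsilon)\|\eta-y^\star\|+C\varepsilon^2 ,
$$

so the ball is invariant for small $\varepsilon$. For two orbits in it, the differences satisfy

$$
\begin{aligned}
\|\Delta\eta^+\|&\le(1-c\varepsilon)\|\Delta\eta\|+C\varepsilon^2(\|\Delta\eta\|+\|\Delta\hat w\|),\\
\|\Delta\hat w^+\|&\le\tfrac12\|\Delta\hat w\|+C\varepsilon(\|\Delta\eta\|+\|\Delta\hat w\|).
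\end{aligned}\tag{15}
$$

So $\|\Delta\eta\|+\varepsilon\|\Delta\hat w\|$ contracts by the factor $1-c\varepsilon/2$ in each block.

Comparing with the fixed state shows that every orbit entering the ball converges R-linearly to the KKT point. The iterates within a block converge as well, because they are Lipschitz functions of its initial state. Together with property (i), this gives property (ii) of Theorem 2.

**The circle.** Take disjoint closed arcs of radius at most $r/2$ about the critical points, on which $f''$ does not vanish. Call an arc attracting if $\gamma_jf''>0$ on it, and repelling otherwise.

Outside the arcs, (14) moves $\eta$ in the direction of $-\gamma_jf'$ by an amount between $c\varepsilon$ and $C\varepsilon$. So an orbit that ever lies outside the repelling arcs enters an attracting arc and converges. Any other orbit stays in one repelling arc forever.

Suppose that two distinct warm starts give orbits that stay in the same repelling arc. Initially $w=0$, so $\|\Delta\hat w\|\le C|\Delta y|$ and $|\Delta\eta|\ge|\Delta y|/2>0$. For small $\varepsilon$, the pair therefore starts in the cone $\sqrt\varepsilon\,\|\Delta\hat w\|\le|\Delta\eta|$. In this cone, (14) gives

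$$
|\Delta\eta^+|\ge(1+c\varepsilon)|\Delta\eta|-C\varepsilon^2(|\Delta\eta|+\|\Delta\hat w\|)\ge(1+c\varepsilon/2)|\Delta\eta| .
$$

The second inequality in (15) gives $\sqrt\varepsilon\,\|\Delta\hat w^+\|\le|\Delta\eta|$. So the pair remains in the cone and $|\Delta\eta|$ grows without bound, a contradiction.

Each repelling arc thus accounts for at most one exceptional warm start, which lies within distance $r$ of its critical point. For negative gains, the attracting arcs surround the local maximizers. For positive gains, they surround the local minimizers. All constants above depend on the schedule only through the list of blocks and the assumed bounds. ∎
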